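\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algor}{Algorithm}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\widetilde c}
\newcommand{\wq}{\widehat q}
\newcommand{\we}{\widehat e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Error autocorrection in the quotient-difference algorithm: near-optimal accuracy at any depth for randomly perturbed Stieltjes series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In finite precision, the quotient-difference ({\tt qd}) algorithm may lose every digit of the continued fraction coefficients that it computes. We prove that, for Stieltjes series, the value of the fraction is nevertheless almost as accurate as the data permit, provided that the input is slightly randomized. Let the first $2n$ moments of a positive measure on $[0,\infty)$ be stored with rounding unit $u$. We perturb them by random relative amounts of size $\mathrm{poly}(n)\,u\le 1/2$ and run the ordinary {\tt qd} algorithm to the end, assuming no overflow or underflow. With high probability, the computed fraction has componentwise backward error $\mathrm{poly}(n)\,u$. At any fixed point off the positive axis, its error is, with high probability, at most $\mathrm{poly}(n)$ times the uncertainty that the stored moments leave in the value of the function. The polynomial factors do not depend on the measure or on $u$. The series may diverge, and nothing is assumed about the conditioning or the signs of the table.
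\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Rutishauser's quotient-difference ({\tt qd}) algorithm \cite{Rut} turns the first coefficients of a power series into a continued fraction whose convergents are Pad\'e approximants (see \cite{GP} for its history). Its classical field of application is the summation of Stieltjes series, whose coefficients are the moments of a positive measure on $[0,\infty)$. Many expansions of special functions, convergent or divergent, are of this kind \cite{Hen,Handbook}.

The algorithm has a poor reputation in floating-point arithmetic. The passage from moments to continued fraction coefficients is typically exponentially ill-conditioned \cite{Gau}, so that only the first few columns of the {\tt qd} table have correct digits. The proposed remedies include exact arithmetic \cite{GH} and the use of difference tables \cite{Sto}. Du, Barrio, Jiang and Cheng \cite{DBJC} bounded the error of each entry in terms of a condition number times the rounding unit. They also designed a compensated algorithm, {\tt Compqd}, for which the rounding unit in this product is squared. Compensation postpones the loss of all digits, but such bounds give no information once that loss has occurred. The classical stability proofs for related recurrences \cite{FP,BBHS} rely on positivity, which the computed table does not retain.

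It has long been observed, however, that a rational approximant with very inaccurate coefficients can have accurate values. Luke \cite{Luke} reported this for Pad\'e approximants obtained from linear systems, and Litvinov \cite{Lit} studied it under the name of \emph{error autocorrection}. Gilewicz and Pindor \cite{GiP} analysed Pad\'e approximants of rational functions under small noise. Costin, Dunne and Meynig \cite{CDM} determined the order at which noise begins to create spurious poles for functions with branch points. Gonnet, G\"uttel and Trefethen \cite{GGT} avoid such poles by reducing the degree. To our knowledge, these works leave open what the fraction computed by {\tt qd} is worth beyond that order, and how it compares with the best use that could be made of the same data.

In this paper we answer both questions for Stieltjes series, with one change to the algorithm: each moment is first multiplied by a random factor close to $1$. Some change is needed, since the unperturbed algorithm divides by zero already for the geometric series. Let the moments have indices $0,\dots,N$, with $N$ odd, let $u$ be the size of the rounding errors, and let $\delta$ be a failure probability. The random perturbation has relative size $(N/\delta)^{O(1)}u\le1/2$, and we exclude overflow and underflow. We first prove that the computed fraction is the exact fraction of moments with relative errors $(N/\delta)^{O(1)}u$. We then determine its error at a fixed point $z$ with $|\arg z|\ge\delta$, from above and from below, up to a factor $(N/\delta)^{O(1)}$. Finally, we show that this error is at most $(N/\delta)^{O(1)}$ times the variation of the value among the Stieltjes functions whose moments agree with the given ones to relative accuracy $u$.

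Thus, measure by measure, no method that starts from the stored moments can guarantee more than $O(\log(N/\delta))$ additional digits, whatever precision or regularization it uses. The exponents are absolute constants. They are large and we have not optimized them, so the bounds are not meant as numerical estimates for double precision.

Random perturbation as a substitute for pivoting comes from smoothed analysis \cite{SST}, where the growth factors contain inverse powers of the size of the perturbation. Here the amplification of rounding errors must be independent of that size. This is achieved by an inequality for non-Hermitian orthogonal polynomials (Lemma~\ref{key}). The optimality proof combines the classical duality of moment problems \cite{KN} with a sum-of-squares decomposition of polynomially bounded size (Lemma~\ref{sos}).

Section~\ref{sec2} contains the algorithm, the arithmetic model and a probabilistic lemma. The backward error analysis is given in Section~\ref{sec3} and the error of the fraction in Section~\ref{sec4}. Section~\ref{sec5} proves optimality and ends with the main result, Corollary~\ref{main}. Section~\ref{sec6} gives applications. Lemmas~\ref{key} and~\ref{sos} are proved in the Appendices.

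\section{Preliminaries}\label{sec2}

We recall the exact algorithm (Subsection~\ref{s21}), describe its randomized floating-point version (Subsection~\ref{s22}), fix the notation (Subsection~\ref{s23}) and state the only property of the perturbation that we need (Subsection~\ref{s24}).

\subsection{The quotient-difference algorithm}\label{s21}

The facts in this subsection are classical \cite{Hen,Gra}. Throughout, $n\ge1$ and $N=2n-1$. For $c=(c_0,\dots,c_N)\in\mathbb C^{N+1}$ and a polynomial $G(y)=\sum_{k\le N}G_ky^k$, we write $c[G]=\sum_k c_kG_k$. Let
\[
H_m^{(\nu)}=\det(c_{\nu+i+j})_{0\le i,j<m},\qquad H_0^{(\nu)}=1 .
\]
We call $c$ \emph{normal} if $H_m^{(\nu)}\ne0$ whenever $\nu+2m-2\le N$. In that case, for $\nu+2m-1\le N$, there is a unique monic polynomial $p_m^{(\nu)}$ of degree $m$ with
\begin{equation}\label{orth}
c\big[y^{\nu+j}p_m^{(\nu)}\big]=0,\qquad 0\le j<m .
\end{equation}
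For $\nu+2m\le N$ we put $h_m^{(\nu)}=c[y^\nu (p_m^{(\nu)})^2]=H_{m+1}^{(\nu)}/H_m^{(\nu)}$.

The {\tt qd} table starts from $e_0^{(\nu)}=0$ and $q_1^{(\nu)}=c_{\nu+1}/c_\nu$. It is continued by the rhombus rules
\begin{equation}\label{rhombus}
e_m^{(\nu)}=q_m^{(\nu+1)}-q_m^{(\nu)}+e_{m-1}^{(\nu+1)},\qquad
q_{m+1}^{(\nu)}=\frac{e_m^{(\nu+1)}}{e_m^{(\nu)}}\,q_m^{(\nu+1)} .
\end{equation}
Its $\nu$-th \emph{diagonal} consists of the $N-\nu$ entries $q_1^{(\nu)},e_1^{(\nu)},q_2^{(\nu)},\dots$. For normal $c$ they are nonzero, and
\begin{equation}\label{qeh}
q_{m+1}^{(\nu)}=h_m^{(\nu+1)}/h_m^{(\nu)},\qquad e_{m+1}^{(\nu)}=h_{m+1}^{(\nu)}/h_m^{(\nu+1)} .
\end{equation}
For fixed $\nu$ we have $p_{m+1}=(y-\alpha_m)p_m-\beta_mp_{m-1}$, with $p_{-1}=0$ and
\begin{equation}\label{jacobi}
\alpha_m^{(\nu)}=q_{m+1}^{(\nu)}+e_m^{(\nu)},\qquad
\beta_m^{(\nu)}=q_m^{(\nu)}e_m^{(\nu)}=h_m^{(\nu)}/h_{m-1}^{(\nu)} .
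\end{equation}
The $N-\nu$ numbers $\alpha_0,\beta_1,\alpha_1,\dots$ are the \emph{Jacobi parameters} of the diagonal. Together with $c_\nu$ they form a system of coordinates for $(c_\nu,\dots,c_N)$, in which each $c_k$ is a polynomial.

The top diagonal defines the continued fraction
\begin{equation}\label{cf}
\pi_c(z)=\frac{c_0}{1-{}}\;\frac{q_1^{(0)}z}{1-{}}\;\frac{e_1^{(0)}z}{1-{}}\cdots\frac{q_n^{(0)}z}{1},
\end{equation}
which is the $[n-1/n]$ Pad\'e approximant of $\sum c_kz^k$. If $x=1/z$ is not a zero of $p_n^{(0)}$, then
\begin{equation}\label{pade}
\pi_c(z)=c\Big[\frac{1-P(y)}{1-zy}\Big],\qquad P=\frac{p_n^{(0)}}{p_n^{(0)}(x)} .
\end{equation}

\subsection{The randomized algorithm in floating-point arithmetic}\label{s22}

Let $\mu$ be a positive measure on $[0,\infty)$, not concentrated at $0$, whose moments $s_k=\int y^kd\mu$ are finite for $0\le k\le N$. We want to evaluate
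\[
f(z)=f_\mu(z)=\int\frac{d\mu(y)}{1-zy},\qquad z\in\mathbb C\setminus[0,\infty).
\]

\medskip\hrule
\begin{algor}{\tt Randqd}\\
\indent{\bf input:} stored values of $s_0,\dots,s_N$, and $\eps\in(0,1/2]$\\
\indent{\bf output:} a continued fraction $\widehat f$\\
\indent draw $\xi_0,\dots,\xi_N$ independently and uniformly from $[-1,1]$\\
\indent form $c_k=s_k(1+\eps\xi_k)$ for $k=0,\dots,N$\\
\indent compute the whole {\tt qd} table of $c$ by (\ref{rhombus})\\
\indent return the fraction (\ref{cf}) with the computed coefficients
\end{algor}
\hrule\medskip

From now on, $c$ denotes the exact vector $(s_k(1+\eps\xi_k))_k$, and hats denote computed quantities. We assume that $\we_0^{(\nu)}=0$ and that, as long as no division by zero occurs,
\begin{equation}\label{model}
\begin{gathered}
\widehat c_0=c_0(1+\theta),\qquad \wq_1^{(\nu)}=\frac{c_{\nu+1}}{c_\nu}(1+\theta),\qquad
\wq_{m+1}^{(\nu)}=\frac{\we_m^{(\nu+1)}}{\we_m^{(\nu)}}\,\wq_m^{(\nu+1)}(1+\theta),\\
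\we_m^{(\nu)}=\wq_m^{(\nu+1)}-\wq_m^{(\nu)}+\we_{m-1}^{(\nu+1)}
+\theta\big(|\wq_m^{(\nu+1)}|+|\wq_m^{(\nu)}|+|\we_{m-1}^{(\nu+1)}|\big).
\end{gathered}
\end{equation}
Each occurrence of $\theta$ is a separate real or complex number with $|\theta|\le u$. In standard floating-point arithmetic without overflow or underflow \cite{Hig}, (\ref{model}) holds with $u$ a fixed multiple of the rounding unit. This includes the errors made in storing $s_k$ and $\xi_k$ and in forming $c_k$. The numbers $\theta$ are not assumed to be random, and they may depend on $\xi$ in any way.

\subsection{Basic notations}\label{s23}

We fix $\delta\in(0,1/2]$ and put $K=N/\delta\ge2$. We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In particular, the implied factors never depend on $\mu$, $\eps$, $u$ or $z$.

Let $\mu^\circ$ be the average of the rotations of $\mu$ about the origin,
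\[
\int\varphi\,d\mu^\circ=\int\frac1{2\pi}\int_0^{2\pi}\varphi(\rho e^{it})\,dt\,d\mu(\rho),
\qquad\text{and let}\qquad M=\mu+\eps\mu^\circ .
\]
The analysis will show that the perturbed data behave much like the positive planar measure $M$.

By Cauchy's formula, if $G$ has degree $O(N)$, then the mean, the quadratic mean and the maximum of $|G|$ on a circle $|y|=\rho$ are all $\asymp\sum_k|G_k|\rho^k$. In the same way, if $\deg G\le N$ and $|G|_s=\sum_ks_k|G_k|$, then
\begin{equation}\label{cauchy}
\int|G|\,d\mu^\circ\le|G|_s\le(N+1)\int|G|\,d\mu^\circ .
\end{equation}
We denote by $G^*$ the polynomial with conjugated coefficients. For $\nu+2m\le N$ and $\deg p\le m$, let
\[
\|p\|_\nu^2=\int|p|^2|y|^\nu dM,\qquad
\cN_m^{(\nu)}=\min\{\|p\|_\nu^2: p\text{ monic of degree }m\}.
\]
Since $\int|p|^2|y|^\nu d\mu^\circ=\sum_i|p_i|^2s_{\nu+2i}$, where the $p_i$ are the coefficients of $p$,
\begin{equation}\label{Nrange}
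\eps s_{\nu+2m}\le\cN_m^{(\nu)}\le(1+\eps)s_{\nu+2m}.
\end{equation}

\subsection{Random perturbations}\label{s24}

At a random point, the successive derivatives of a polynomial grow slowly. This idea is due to Kane \cite{Kane} (see also \cite{KM}). We need the following form of it.

\begin{lemma}\label{random}
There is $r=r(N,\delta)\le1$, with $r\gtrsim1$, that has the following property. Fix a family of at most $(N+2)^2$ nonzero complex polynomials on $\mathbb C^{N+1}$, of degree at most $N+1$, and let
\[
\cB=\{\tc\in\mathbb C^{N+1}:|\tc_k-c_k|\le r\eps s_k,\ 0\le k\le N\}.
\]
With probability at least $1-\delta$, every $F$ in the family satisfies $F(c)\neq0$ and
\begin{equation}\label{good}
\Big|\frac{F(\tc)}{F(c)}-1\Big|\le\frac12,\qquad
\eps s_k\Big|\frac{\partial F}{\partial c_k}(\tc)\Big|\lesssim|F(\tc)|
\qquad(\tc\in\cB,\ 0\le k\le N).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=N+1$ and $T\ge1$. If a scalar polynomial $v$ of degree at most $d$ has $|v'(t)|>T|v(t)|$, then $t$ is within $d/T$ of a zero of $v$. Such real $t$ form a set of length at most $2d^2/T$.

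Next let $V(t)$ be a polynomial of degree at most $d$ with values in a real Euclidean space, and let $g$ be a standard Gaussian vector. Suppose that $\|V'(t)\|>T\|V(t)\|>0$. A reflection exchanges the directions of $V(t)$ and $V'(t)$. Hence $v=\langle g,V\rangle$ has $|v'(t)|>T|v(t)|$ with probability at least $1/2$. By Fubini's theorem, the set where $\|V'\|>T\|V\|$ has length at most $4d^2/T$.

Regard $F$ as a polynomial in $\xi$, and let $A_j$ be the Euclidean norm of the tensor of its $j$-th derivatives at $\xi$. We apply the preceding bound to these tensors, for $j<d$, in each of the $d$ variables. Outside an event of probability $2d^4/T$, we get $A_0>0$ and $A_{j+1}\le\sqrt d\,TA_j$ for all $j$. Taylor's formula then gives
\[
|F(\xi+w)-F(\xi)|\le\big(e^{dT\|w\|_\infty}-1\big)|F(\xi)|\le\tfrac12|F(\xi)|
\]
for complex $w$ with $\|w\|_\infty\le1/(3dT)$. Take $T=2d^4(N+2)^2/\delta$ and $r=1/(6dT)$. The derivative bound follows from Cauchy's estimate on discs of radius $r$.
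\end{proof}

For $\tc\in\cB$ we have $\tc_k=s_k(1+\eps\widetilde\xi_k)$ with $|\widetilde\xi_k|\le2$. By (\ref{cauchy}), for $\deg G\le N$,
\begin{equation}\label{noise}
\Big|\tc[G]-\int G\,d\mu\Big|\le2\eps|G|_s\lesssim\eps\int|G|\,d\mu^\circ,
\qquad |\tc[G]|\lesssim\int|G|\,dM .
\end{equation}

\section{Backward error analysis of the {\tt Randqd} algorithm}\label{sec3}

In this section we work on the event that (\ref{good}) holds for all the Hankel determinants $H_m^{(\nu)}$ with $m\ge1$. Then every $\tc\in\cB$ is normal. We first bound the effect of one rounding error on the moments (Subsection~\ref{s31}), and then add up these effects (Subsection~\ref{s32}).

\subsection{Error analysis for the inner loop}\label{s31}

Here the quantities of Subsection~\ref{s21} refer to an arbitrary $\tc\in\cB$. For $\nu\ge1$ and $\nu+2m+1\le N$, let
\[
A_m^{(\nu)}=\max\big\{\cN_m^{(\nu+1)}/\cN_m^{(\nu)},\ \cN_m^{(\nu)}/\cN_m^{(\nu-1)}\big\}.
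\]
This number does not depend on $\tc$.

\begin{lemma}\label{size}
For $\nu+2m\le N$ and $p=p_m^{(\nu)}$,
\begin{equation}\label{hsize}
|h_m^{(\nu)}|\asymp\|p\|_\nu^2\asymp\cN_m^{(\nu)} .
\end{equation}
If moreover $\nu\ge1$ and $\nu+2m+1\le N$, then
\begin{equation}\label{entries}
|q_{m+1}^{(\nu)}|+|e_m^{(\nu)}|+|q_{m+1}^{(\nu-1)}|\lesssim A_m^{(\nu)}\lesssim\|p\|_{\nu+1}^2/\|p\|_\nu^2 .
\end{equation}
\end{lemma}

\begin{proof}
We differentiate $h=\tc[y^\nu p^2]$ with respect to $\tc_k$. The derivative of $p$ has degree less than $m$, so it contributes nothing, by (\ref{orth}). Thus $\partial h/\partial\tc_k$ is the coefficient of $y^k$ in $y^\nu p^2$. Since $h$ is a quotient of two Hankel determinants, (\ref{cauchy}) and (\ref{good}) give
\[
\eps\int|p|^2|y|^\nu d\mu^\circ\le\eps|y^\nu p^2|_s\lesssim|h| .
\]
For every monic $S$ of degree $m$ we have $h=\tc[y^\nu pS]$. With $S=p^*$, (\ref{noise}) and the Cauchy--Schwarz inequality yield
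\[
\int|p|^2y^\nu d\mu\lesssim|h|+\eps\int|p|^2|y|^\nu d\mu^\circ\lesssim|h| .
\]
Hence $\cN_m^{(\nu)}\le\|p\|_\nu^2\lesssim|h|$. With $S$ extremal for $\cN_m^{(\nu)}$, (\ref{noise}) gives $|h|^2\lesssim\|p\|_\nu^2\cN_m^{(\nu)}\lesssim|h|\cN_m^{(\nu)}$. This proves (\ref{hsize}).

For $m\ge1$, multiplication by $y$ shows that $\cN_m^{(\nu-1)}\le\cN_{m-1}^{(\nu+1)}$. The first inequality in (\ref{entries}) now follows from (\ref{qeh}) and (\ref{hsize}). For the second, we have $\cN_m^{(\nu+1)}\le\|p\|_{\nu+1}^2$. Also, taking $S$ extremal for $\cN_m^{(\nu-1)}$,
\[
(\cN_m^{(\nu)})^2\lesssim|\tc[y^\nu pS]|^2\lesssim\|p\|_{\nu+1}^2\,\cN_m^{(\nu-1)} .
\]
Together with (\ref{hsize}), these bound the two terms in $A_m^{(\nu)}$.
\end{proof}

The next inequality, proved in Appendix A, takes the place of positivity. A termwise application of the Cauchy--Schwarz inequality would bring in moments of order higher than $k$, which may be arbitrarily large.

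\begin{lemma}\label{key}
Let $\sigma$ be a complex measure and $\bar\sigma\ge|\sigma|$ a positive measure, carried by at most $(N+1)^2$ points of $\mathbb C$. Let $p$ have degree $m\le N$ and satisfy $\int y^jp\,d\sigma=0$ for $j<m$. For $1\le k\le N+1$, put
\[
Z_k=\sum_{i+j=k-1}\int y^ip\,d\sigma\int y^jp\,d\sigma,\qquad
I=\int|p|^2d\bar\sigma,\qquad I^+=\int|p|^2|y|\,d\bar\sigma .
\]
Then
\begin{equation}\label{keyineq}
|Z_k|\lesssim I\int|y|^{k-1}d\bar\sigma,\qquad I^+|Z_k|\lesssim I^2\int|y|^kd\bar\sigma .
\end{equation}
\end{lemma}

\begin{lemma}\label{inner}
Let $\nu\ge1$ and $1\le k\le N-\nu$. Regard $\tc_{\nu+k}$ as a function of $\tc_\nu$ and the Jacobi parameters of the $\nu$-th diagonal. At every point of $\cB$,
\[
A_m^{(\nu)}\Big|\frac{\partial\tc_{\nu+k}}{\partial\alpha_m}\Big|\lesssim s_{\nu+k},\qquad
\Big|\beta_m\frac{\partial\tc_{\nu+k}}{\partial\beta_m}\Big|\lesssim s_{\nu+k}.
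\]
\end{lemma}

\begin{proof}
\textbf{Step 1}: We compute the derivatives, omitting the superscript $\nu$. Extend the Jacobi parameters to an infinite sequence with nonzero $\beta$'s. Let $J$ be the tridiagonal matrix with $J_{m,m-1}=\beta_m$, $J_{mm}=\alpha_m$ and $J_{m,m+1}=1$. Define the functional $L$ by $L[y^i]=\tc_\nu(J^i)_{00}$, so that $L[y^i]=\tc_{\nu+i}$ for $i\le N-\nu$. From $y^ip_m=\sum_l(J^i)_{ml}p_l$ and orthogonality,
\[
L[y^ip_m]=\tc_\nu(J^i)_{m0}=(J^i)_{0m}h_m .
\]
Put $Z_k(m,l)=\sum_{i+j=k-1}L[y^ip_m]L[y^jp_l]$. Differentiating $J^k$, we obtain
\[
\frac{\partial\tc_{\nu+k}}{\partial\alpha_m}=\frac{Z_k(m,m)}{h_m},\qquad
X_m:=\beta_m\frac{\partial\tc_{\nu+k}}{\partial\beta_m}=\frac{Z_k(m,m-1)}{h_{m-1}} .
\]
Insert the three-term recurrence into $\sum_{i+j=k-1}L[y^{i+1}p_m]L[y^jp_m]$. With $X_0=\tc_{\nu+k}$, this gives
\begin{equation}\label{tele}
X_{m+1}+X_m=\frac{Z_{k+1}(m,m)-\alpha_mZ_k(m,m)}{h_m},\qquad m\ge0 .
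\end{equation}
In $Z_k(m,m)$ and $Z_{k+1}(m,m)$, the terms with $i<m$ or $j<m$ vanish. The other terms involve only $\tc_\nu,\dots,\tc_{\nu+k}$.

\textbf{Step 2}: We represent $\tc$ by a discrete measure. By Tchakaloff's theorem \cite{BT}, some positive measure on at most $N+1$ points of $[0,\infty)$ has the moments $s_0,\dots,s_N$. We may replace $\mu$ by it, since the norms that we use depend only on these moments. Let $\mu_\zeta$ be the image of $\mu$ under $y\mapsto\zeta y$. With $\zeta$ running over the $(N+1)$-th roots of unity, put
\[
\sigma=\mu+\frac{\eps}{N+1}\sum_\zeta\Big(\sum_{j=0}^N\widetilde\xi_j\zeta^{-j}\Big)\mu_\zeta,
\qquad \bar\sigma=\mu+2\eps\sum_\zeta\mu_\zeta .
\]
Then $|\sigma|\le\bar\sigma$, and $\int y^jd\sigma=\tc_j$ for $j\le N$. Moreover, $\int|p|^2|y|^jd\bar\sigma\asymp\|p\|_j^2$ whenever $j+2\deg p\le N$. In particular, $\int|y|^jd\bar\sigma\asymp s_j$.

\textbf{Step 3}: We apply Lemma~\ref{key} to $y^\nu\sigma$, $|y|^\nu\bar\sigma$ and $p_m$. By Lemma~\ref{size}, $I\asymp|h_m|$ and $|\alpha_m|\lesssim A_m^{(\nu)}\lesssim I^+/I$. Therefore
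\[
\frac{|Z_{k+1}(m,m)|}{|h_m|}\lesssim s_{\nu+k},\qquad
A_m^{(\nu)}\frac{|Z_k(m,m)|}{|h_m|}\lesssim s_{\nu+k}.
\]
The second estimate is the first assertion. Together, the two estimates show that the right-hand side of (\ref{tele}) is $\lesssim s_{\nu+k}$ in modulus. An alternating sum of at most $N$ of these relations gives $|X_m|\lesssim s_{\nu+k}$.
\end{proof}

\subsection{Backward error bounds}\label{s32}

\begin{theorem}\label{backward}
There is an absolute constant $C_0$ such that, if $K^{C_0}u\le\eps\le1/2$, the following holds with probability at least $1-\delta$. Whatever the errors in (\ref{model}), {\tt Randqd} never divides by zero, and there is a normal vector $\tc\in\cB$ with
\[
|\tc_k-c_k|\lesssim u\,s_k,\qquad 0\le k\le N,
\]
such that $\tc_0=\widehat c_0$ and the exact top diagonal of $\tc$ is the computed one. In particular, $\widehat f=\pi_{\tc}$.
\end{theorem}

\begin{proof}
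We move $\tc$ continuously, starting from $c$, in stages $\nu=N-1,\dots,0$. Before stage $\nu$, the exact diagonal $\nu+1$ of $\tc$ equals the computed one, and $\tc_k=c_k$ for $k\le\nu$. This is true initially, since diagonal $N$ is empty. The estimates in Steps 1 and 2 hold as long as the path has remained in $\cB$.

Let $a_1,a_2,\dots$ be the exact diagonal $\nu$ of the current $\tc$, and let $\widehat a_1,\widehat a_2,\dots$ be the computed diagonal. Let $b_1,b_2,\dots$ be the Jacobi parameters $\alpha_0,\beta_1,\dots$ of diagonal $\nu+1$. By (\ref{jacobi}), the rhombus rules read
\begin{equation}\label{ab}
b_j=a_j+a_{j+1}\quad(j\text{ odd}),\qquad b_j=a_ja_{j+1}\quad(j\text{ even}).
\end{equation}

\textbf{Step 1}: We move $\tc_\nu$ along a segment to $\tc_{\nu+1}/\wq_1^{(\nu)}$, so that $a_1=\widehat a_1$. The rest of the stage leaves $\tc_0,\dots,\tc_{\nu+1}$ fixed. By induction on the stages, the new value is
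$c_N/(\wq_1^{(\nu)}\cdots\wq_1^{(N-1)})=c_\nu(1+O(Nu))$.

\textbf{Step 2}: For $j=1,\dots,N-\nu-1$ in turn, suppose that $a_i=\widehat a_i$ for $i\le j$. Then $\widehat a_j\neq0$, so $\widehat a_{j+1}$ is defined. We move $b_j$ along a segment to $\widehat a_j+\widehat a_{j+1}$ if $j$ is odd, and to $\widehat a_j\widehat a_{j+1}$ if $j$ is even. The other $b_i$ are kept fixed. By (\ref{ab}), we then have $a_i=\widehat a_i$ for $i\le j+1$.

Before this move, $b_j$ still has the value given by the computed diagonal $\nu+1$. If $j$ is even, (\ref{model}) shows that its relative change is at most $u$. If $j=2m+1$, its change is at most
\[
u\big(|\wq_{m+1}^{(\nu+1)}|+|\we_m^{(\nu+1)}|+|\wq_{m+1}^{(\nu)}|\big)\lesssim uA_m^{(\nu+1)} .
\]
Here (\ref{entries}) applies because each of the three computed numbers is the corresponding exact entry at an earlier point of the path. In both cases, Lemma~\ref{inner} shows that each $\tc_k$ travels a distance $\lesssim us_k$.

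\textbf{Step 3}: After the last stage, we multiply $\tc$ by $\widehat c_0/\tc_0=1+O(Nu)$, which does not change its table. There are at most $N^2+1$ moves in all. Hence, as long as the path stays in $\cB$, we have $|\tc_k-c_k|\le K^{C_1}us_k$, with an absolute constant $C_1$. Choose $C_0$ so that $K^{C_1}<rK^{C_0}$. Then the path cannot reach the boundary of $\cB$, and the construction runs to its end.
\end{proof}

\section{Error analysis of the computed continued fraction}\label{sec4}

Theorem~\ref{backward} does not yet bound the error of $\widehat f$, because $\tc$ need not be a moment sequence of a positive measure. From now on, we fix $z\neq0$ with $\delta\le|\arg z|\le\pi$, and put
\[
x=1/z,\qquad \omega(y)=\frac1{1+|zy|},\qquad m_0=\int\omega\,d\mu .
\]

\begin{definition}\label{defLambda}
Let
\[
\lambda_\eps(z)=\min\Big\{\int|S|^2\omega\,dM:\ \deg S\le n,\ S(x)=1\Big\}
\]
be the Christoffel function of the measure $\omega M$ at $x$, and let $\Lambda_\eps(z)=\lambda_\eps(z)+\eps m_0$.
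\end{definition}

\begin{lemma}\label{weights}
(i) For $y\ge0$ we have $|1-zy|\asymp1/\omega(y)$. For $\varphi\ge0$ with $\varphi\omega$ integrable,
\[
\Big|\int\frac{\varphi\,d\mu}{1-zy}\Big|\asymp\int\varphi\,\omega\,d\mu .
\]
In particular, $|f(z)|\asymp m_0$.

(ii) If $\deg U\le N+2$, $U(x)=0$ and $V=U/(1-zy)$, then $\max|V|\lesssim\omega(\rho)\max|U|$ on every circle $|y|=\rho$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the unimodular number that rotates the bisector of the angle between $1$ and $-z$ onto the positive axis. For $y\ge0$,
\[
\re\big(\gamma(1-zy)\big)=(1+|z|y)\sin(|\arg z|/2).
\]
This gives the first claim, and also $\re(\bar\gamma/(1-zy))\gtrsim\omega(y)$, from which the rest of (i) follows.

For (ii), the coefficients of $V$ are $V_k=\sum_{j\le k}U_jz^{k-j}=-\sum_{j>k}U_jz^{k-j}$. We use the first expression if $|z|\rho\le1$ and the second otherwise. This gives $|V_k|\rho^k\le2\omega(\rho)\sum_j|U_j|\rho^j$.
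\end{proof}

\begin{theorem}\label{forward}
Let $K^{C_0}u\le\eps\le1/2$, and fix $z\ne0$ with $|\arg z|\ge\delta$. With probability at least $1-\delta$, whatever the errors in (\ref{model}), the conclusion of Theorem~\ref{backward} holds and
\[
|\widehat f(z)-f(z)|\asymp\Lambda_\eps(z).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1}: We remove the rounding errors. As functions of the data,
\[
F_1=H_n^{(0)}p_n^{(0)}(x)\qquad\text{and}\qquad F_2=F_1\cdot\big(f(z)-\pi_c(z)\big)
\]
are polynomials of degree at most $n+1$, by Cramer's rule and (\ref{pade}). At the moments of a positive measure with $n$ atoms in $(0,\infty)$, both $F_1$ and $\pi_c(z)$ are nonzero. Since $\pi_c(z)$ is homogeneous of degree one in $c$, it is not constant. So neither polynomial vanishes identically.

We apply Lemma~\ref{random} to $F_1$, $F_2$ and the Hankel determinants. On the resulting event, the proof of Theorem~\ref{backward} gives $\widehat f=\pi_{\tc}$ with $\tc\in\cB$. By (\ref{good}), $|f(z)-\widehat f(z)|$ is within a factor $3$ of $|E|$, where $E=f(z)-\pi_c(z)$.

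\textbf{Step 2}: We derive two relations for $E$. Let $P$ be as in (\ref{pade}) for the real vector $c$, and put $\eta[G]=c[G]-\int G\,d\mu$. If $\deg S\le n$ and $S(x)=1$, then $c[P(1-S)/(1-zy)]=0$ by (\ref{orth}). Thus $\pi_c(z)=c[(1-PS)/(1-zy)]$, and
\begin{equation}\label{Eid}
E=\int\frac{PS}{1-zy}\,d\mu-\eta\Big[\frac{1-PS}{1-zy}\Big].
\end{equation}
In particular, $\pi_c(z)=c[G]$ with $G=(1-P^2)/(1-zy)$. A derivative of $P$ with respect to the data vanishes at $x$, so by (\ref{orth}) it does not contribute to the derivative of $c[G]$. Hence $\partial\pi_c(z)/\partial c_k=G_k$. Applying (\ref{good}) to $E=F_2/F_1$, we get
\begin{equation}\label{GE}
\eps|G|_s\lesssim|E| .
\end{equation}

\textbf{Step 3}: We prove the lower bound. Since $|\pi_c(z)|\le2|G|_s$,
\[
\eps m_0\lesssim\eps|f(z)|\le2\eps|G|_s+|E|\lesssim|E| .
\]
Since $|P|^2\omega\le\omega+|G|$, (\ref{cauchy}) and (\ref{GE}) give $\eps\int|P|^2\omega\,d\mu^\circ\lesssim|E|$. The polynomial $p_n^{(0)}$ is real, so $P^2$ has constant argument on the real axis. Lemma~\ref{weights}(i) and (\ref{Eid}) with $S=P$ give
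\[
\int|P|^2\omega\,d\mu\lesssim|E|+|\eta[G]|\lesssim|E| .
\]
Altogether,
\begin{equation}\label{PE}
\Lambda_\eps(z)\le\int|P|^2\omega\,dM+\eps m_0\lesssim|E| .
\end{equation}

\textbf{Step 4}: For the upper bound, take the extremal $S$ of Definition~\ref{defLambda} in (\ref{Eid}). By Lemma~\ref{weights}, (\ref{noise}), the Cauchy--Schwarz inequality and (\ref{PE}),
\[
|E|\lesssim\int|PS|\,\omega\,dM+\eps m_0\lesssim\big(|E|\Lambda_\eps(z)\big)^{1/2}+\Lambda_\eps(z).
\]
Therefore $|E|\lesssim\Lambda_\eps(z)$.
\end{proof}

\section{Optimality of the error bounds}\label{sec5}

We now compare $\Lambda_\eps$ with a quantity that does not refer to any algorithm.

\begin{definition}\label{defDelta}
The \emph{uncertainty} of $f(z)$ at accuracy $\eps$ is
\[
\Delta_\eps(z)=\sup_{\mu'}|f_{\mu'}(z)-f_\mu(z)|,
\]
where $\mu'$ runs over the positive measures on $[0,\infty)$ with $|\int y^kd\mu'-s_k|\le\eps s_k$ for $0\le k\le N$.
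\end{definition}

The moments of such a $\mu'$ are admissible input for both $\mu$ and $\mu'$. Any method applied to this input makes an error of at least $|f_{\mu'}(z)-f_\mu(z)|/2$ for one of the two measures. Note that $\Delta_\eps$ accounts for both the truncation of the series and the inaccuracy of its coefficients.

The first lemma is a form of the Chebyshev--Markov duality \cite{KN}.

\begin{lemma}\label{dual}
Let $|\gamma|=1$ and $\varphi(y)=\re(\gamma/(1-zy))$ for $y\ge0$. There is a real polynomial $G$ of degree at most $N$ such that $G\ge\varphi$ on $[0,\infty)$ and
\[
\int(G-\varphi)\,d\mu+\eps|G|_s\le\Delta_\eps(z).
\]
\end{lemma}

\begin{proof}
Consider the convex cone of vectors $(\int d\mu',\dots,\int y^Nd\mu',\int\varphi\,d\mu')\in\mathbb R^{N+2}$, with $\mu'\ge0$. It does not meet the open convex set
\[
\Big\{(t,\tau):\ |t_k-s_k|<\eps s_k\ (0\le k\le N),\ \ \tau>\int\varphi\,d\mu+\Delta_\eps(z)\Big\}.
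\]
So some linear form $\sum G_kt_k-b\tau$ is nonnegative on the cone and negative on the open set. Letting $\tau\to\infty$ gives $b\ge0$. Both sets contain a point with $t=s$, so $b\ne0$, and we may take $b=1$. Point masses give $G\ge\varphi$. The supremum of the form over the open set gives the stated inequality.
\end{proof}

Duality produces nonnegative polynomials, whereas $\lambda_\eps$ is defined by squares. The following lemma, proved in Appendix B, passes from the former to the latter with control on all circles at once.

\begin{lemma}\label{sos}
Let $\Phi$ be a real polynomial of degree at most $2n+1$ that is nonnegative on $[0,\infty)$. Then $\Phi=\sum_j(S_j^2+yT_j^2)$, with finitely many real polynomials $S_j,T_j$ of degree at most $n$, in such a way that for every $\rho>0$
\[
\sum_j\int_0^{2\pi}\big(|S_j(\rho e^{it})|^2+\rho|T_j(\rho e^{it})|^2\big)\,dt\lesssim\int_0^{2\pi}|\Phi(\rho e^{it})|\,dt .
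\]
\end{lemma}

\begin{theorem}\label{optimal}
For $0<\eps\le1/2$ and $z\neq0$ with $|\arg z|\ge\delta$, we have $\Lambda_\eps(z)\lesssim\Delta_\eps(z)$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_\eps(z)$ and $\Delta=\Delta_\eps(z)$. The choice $\mu'=(1+\eps)\mu$ gives $\eps m_0\lesssim\Delta$, so it remains to show that $\lambda\lesssim\Delta$.

By dilating $\mu$ and conjugating, we may assume that $x=e^{i\psi}$ with $\delta\le\psi\le\pi$. The Christoffel function $\lambda$ is continuous in $\psi$. So is $\Delta$, because the functions $f_{\mu'}$ in Definition~\ref{defDelta} are equicontinuous on this arc. We may therefore assume that $\psi<\pi$.

\textbf{Step 1}: We show that the values of real polynomials at $x$ lie near a line. For $\deg W\le n+1$, let $\|W\|_*^2=\int|W|^2\omega^3dM$. Among the real $W$ with $\|W\|_*=1$, let $W_0$ maximize $|W(x)|$, and write $W_0(x)=ae^{i\phi}$ with $a>0$. We claim that every real $W$ of degree at most $n+1$ satisfies
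\begin{equation}\label{strip}
\lambda\big(\im(e^{-i\phi}W(x))\big)^2\lesssim\|W\|_*^2\sin^2\psi .
\end{equation}
Let $\|W\|_*=1$. The polynomial $U=W_0(x)W-W(x)W_0$ vanishes at $x$, and $\|U\|_*\le2a$. Put $V=U/(1-zy)$, which has degree at most $n$. Lemma~\ref{weights} gives $\int|V|^2\omega\,dM\lesssim a^2$. Since $W$ and $W_0$ are real,
\[
|V(\bar x)|=a\,|\im(e^{-i\phi}W(x))|/\sin\psi .
\]
The measure $\omega M$ is invariant under conjugation, so $\lambda|V(\bar x)|^2\le\int|V|^2\omega\,dM$. This proves (\ref{strip}).

\textbf{Step 2}: For $|\gamma|=1$, take $G$ from Lemma~\ref{dual} and define
\[
\Phi(y)=(1-zy)(1-\bar zy)G(y)-\tfrac12\big(\gamma(1-\bar zy)+\bar\gamma(1-zy)\big).
\]
This real polynomial has degree at most $2n+1$, and it equals $|1-zy|^2(G-\varphi)\ge0$ on $[0,\infty)$. Also, $\Phi(x)=-\gamma(1-e^{2i\psi})/2$ has modulus $\sin\psi$. We choose $\gamma$ so that
\begin{equation}\label{phase}
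e^{i\psi/2-2i\phi}\,\Phi(x)=-\sin\psi .
\end{equation}
We have $\Phi\omega^2\le G-\varphi$ on $[0,\infty)$, and $|\Phi|\omega^2\le|G|+\omega$ on $\mathbb C$. Hence
\[
\int|\Phi|\,\omega^2dM\le\Delta+\eps m_0\lesssim\Delta .
\]
Decompose $\Phi$ by Lemma~\ref{sos}. The weight $\omega$ is radial, $\omega\le1$ and $|y|\omega\le1$. Therefore
\begin{equation}\label{cost}
\sum_j\big(\|S_j\|_*^2+\|yT_j\|_*^2\big)\le\sum_j\int\big(|S_j|^2+|y||T_j|^2\big)\omega^2dM\lesssim\Delta .
\end{equation}

\textbf{Step 3}: Since $xT_j(x)^2=e^{-i\psi}(xT_j(x))^2$, the left-hand side of (\ref{phase}) is a sum of terms $e^{\pm i\psi/2}(A+iB)^2$. Here $A+iB=e^{-i\phi}W(x)$, and $W$ runs over the $S_j$ and the $yT_j$. For real $A$ and $B$,
\[
\re\big(e^{\pm i\psi/2}(A+iB)^2\big)
=\frac{(A\cos\frac\psi2\mp B\sin\frac\psi2)^2-B^2}{\cos\frac\psi2}\ge-\frac{B^2}{\cos\frac\psi2}.
\]
We sum these inequalities and use (\ref{strip}), (\ref{phase}) and (\ref{cost}). This gives $\lambda\sin\psi\lesssim\Delta\sin^2\psi/\cos(\psi/2)$, that is, $\lambda\lesssim2\Delta\sin(\psi/2)$.
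\end{proof}

We can now state the main result.

\begin{corollary}\label{main}
There are absolute constants $C_0$ and $C$ with the following property. Let $N$ be odd, let $\mu$ be a positive measure on $[0,\infty)$ with $0<s_k<\infty$ for $0\le k\le N$, and let $0<\delta\le1/2$. Run {\tt Randqd} in the arithmetic (\ref{model}) with $\eps=(N/\delta)^{C_0}u\le1/2$. For every fixed $z\ne0$ with $|\arg z|\ge\delta$, with probability at least $1-\delta$, the algorithm does not break down and
\[
|\widehat f(z)-f(z)|\le(N/\delta)^{C}\,\Delta_u(z).
\]
\end{corollary}

\begin{proof}
If $\mu'$ is admissible for $\Delta_\eps$, then $\mu+(u/\eps)(\mu'-\mu)$ is admissible for $\Delta_u$. Thus $\Delta_\eps\le(\eps/u)\Delta_u$. Now apply Theorems~\ref{forward} and~\ref{optimal}.
\end{proof}

Since $\Delta_u(z)$ does not increase with $N$, using more moments than necessary worsens this bound only by a polynomial factor. The statement is pointwise in $z$, and it does not exclude spurious poles of $\widehat f$ elsewhere.

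\section{Applications}\label{sec6}

\subsection{Continuation outside the disc of convergence}

For $|z|>1$ and $z\notin[0,\infty)$, put
\[
\chi(z)=\frac2\pi\Big|\arg\frac{1+z^{-1/2}}{1-z^{-1/2}}\Big|\in(0,1).
\]
This is the harmonic measure of the unit circle at $1/z$ in the unit disc slit along $[0,1]$. Exponents of this type describe the conditioning of analytic continuation \cite{Tre}.

\begin{corollary}\label{power}
Let $\mu$ be a probability measure on $[0,1]$, not concentrated at $0$. Fix $\delta$, and fix $z$ with $|z|>1$ and $|\arg z|\ge\delta$. Let $u\to0$, with $n/\log(1/u)\to\infty$ and $\log n=o(\log(1/u))$, and take $\eps=K^{C_0}u$. Then, with probability at least $1-\delta$,
\[
|\widehat f(z)-f(z)|\le u^{\chi(z)-o(1)} .
\]
\end{corollary}

\begin{proof}
The function
\[
g(y)=\cos\Big(\frac{\log(1/\eps)}{\pi}\log\frac{1+\sqrt y}{1-\sqrt y}\Big)
\]
is analytic in the unit disc. It is bounded by $\eps^{-1/2}$ there, and by $1$ on $[0,1)$. Fix $\rho\in(0,1)$, and let $S$ be the Taylor polynomial of degree $n$ of $g(\rho y)$. On the closed disc, the truncation error is at most $\eps^{-1/2}\rho^n/(1-\rho)$, which tends to $0$. So $\int|S|^2dM=O(1)$ and $|S(x)|^2=\eps^{-\chi(z/\rho)+o(1)}$. Hence $\Lambda_\eps(z)\le\eps^{\chi(z/\rho)-o(1)}$. We apply Theorem~\ref{forward}, note that $K=u^{-o(1)}$, and let $\rho\to1$.
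\end{proof}

\subsection{Accurate values from wrong coefficients}

Take $d\mu=dy$ on $[0,1]$, so that $f(z)=-\log(1-z)/z$. The exact coefficients $q_m^{(0)}$ and $e_m^{(0)}$ tend to $1/4$. For the computed ones, Theorem~\ref{backward}, (\ref{qeh}), (\ref{Nrange}) and (\ref{hsize}) give
\[
\eps\lesssim\big|\wq_1^{(0)}\we_1^{(0)}\cdots\wq_{n-1}^{(0)}\we_{n-1}^{(0)}\big|\lesssim1 .
\]
In the regime of Corollary~\ref{power}, the geometric mean of their moduli therefore tends to $1$, four times the correct value.

These wrong coefficients still carry information. For a single cut, the breakdown order found in \cite{CDM} is $n_c\sim\log(1/u)/(4\log(1+\sqrt2))$. At $z=1+i$, the classical asymptotics of Legendre polynomials show that the exact $[n-1/n]$ approximant has error $(1+\sqrt2)^{-2n+o(n)}$. Stopping at $n_c$ thus gives the error $u^{1/2+o(1)}$, even in exact arithmetic. Running {\tt Randqd} far beyond $n_c$, as in Corollary~\ref{power}, gives an error of at most $u^{\chi(1+i)-o(1)}$, and $\chi(1+i)=0.728\ldots$

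\subsection{Compensated arithmetic and evaluation errors}

According to \cite[Lemma 5]{DBJC}, the two-word numbers carried by {\tt Compqd} obey (\ref{model}) with $u$ of the order of the square of the rounding unit, if the $c_k$ are supplied to that accuracy. Our results then apply to the fraction with these two-word coefficients. If the moments are known only to working precision, Corollary~\ref{main} shows that compensation can improve the guaranteed accuracy of the value by at most a polynomial factor.

Finally, suppose that $\widehat f(z)$ is evaluated by the backward recurrence and that no zero divisor occurs there. The result is the exact value of a fraction whose coefficients have further, possibly complex, relative errors $O(u)$. Such changes of the top diagonal preserve (\ref{model}), with $u$ multiplied by a constant. So the evaluation errors are covered as well.

\section{Conclusions}

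For Stieltjes series, the loss of digits in the {\tt qd} table does not limit the accuracy of the continued fraction. After a random perturbation of polynomially many rounding units, the ordinary algorithm can be run far beyond that loss. With high probability, its error at a fixed point off the positive axis is comparable to a Christoffel function of $\mu+\eps\mu^\circ$, and it is within a polynomial factor of the uncertainty of the data. Two questions remain open: the true size of the polynomial factors, and whether a statistical model of the rounding errors can replace the explicit perturbation.

\section*{Appendix A. Proof of Lemma~\ref{key}}

We use a minimum modulus estimate. It is obtained by the classical device of rotating all zeros onto one ray \cite{Boas}.

\begin{lemma}\label{minmod}
Let $Q$ be a polynomial of degree at most $D$, where $D\ge1$. Let $\rho>0$, and let $\mathcal X$ be a set of at most $D$ real numbers. There is $t\in[\rho/2,4D^2\rho]$, at distance at least $\rho/(8D)$ from $\mathcal X$, such that
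\[
\min_{|\zeta|=t}|Q(\zeta)|\ge\tfrac14\max_{|\zeta|\le\rho}|Q(\zeta)| .
\]
\end{lemma}

\begin{proof}
For $Q=a\prod(\zeta-\zeta_j)$, let $Q_+(t)=|a|\prod(t-|\zeta_j|)$. Then $|Q(\zeta)|\ge|Q_+(|\zeta|)|$, and $|Q(\zeta)|\le|Q_+(-\rho)|$ for $|\zeta|\le\rho$. Let $B$ be the maximum of $|Q_+|$ on $[0,4D^2\rho]$. The Chebyshev and Markov inequalities \cite{BE} give
\[
|Q_+(-\rho)|\le B\cosh\big(D\operatorname{arcosh}(1+\tfrac1{2D^2})\big)\le2B,
\]
and $|Q_+'|\le B/(2\rho)$ on this interval. So $|Q_+|\ge B/2$ on a subinterval of length $\rho$. The set $\mathcal X$ cuts the right half of this subinterval into at most $D+1$ pieces. We take for $t$ the midpoint of a longest piece.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Let $D=(N+1)^2$ and $\tau=1/(64D^3)$. In this proof, $y$ and $w$ denote points of the support of $\bar\sigma$. Put $v_y=p(y)\sigma(\{y\})$ and $R(\zeta)=\sum_yv_y/(\zeta-y)$. Then $Z_k$ is the sum of the residues of $\zeta^kR(\zeta)^2$ at the points $y$. The residue at $y$ is
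\begin{equation}\label{residue}
ky^{k-1}v_y^2+2y^kv_y\sum_{w\ne y}\frac{v_w}{y-w}.
\end{equation}
By orthogonality, $p(\zeta)R(\zeta)=\int p(y)^2(\zeta-y)^{-1}d\sigma(y)$, so
\begin{equation}\label{pR}
|p(\zeta)R(\zeta)|\le I/\operatorname{dist}(\zeta,\operatorname{supp}\bar\sigma).
\end{equation}

\textbf{Step 1}: Let $\Omega$ be a subset of the support such that $y\in\Omega$ and $|w-y|\le\tau|y|$ imply $w\in\Omega$. We claim that
\begin{equation}\label{Omega}
\Big|\sum_{y\in\Omega}\Res_{\zeta=y}\zeta^kR(\zeta)^2\Big|\lesssim I\int_\Omega|y|^{k-1}d\bar\sigma .
\end{equation}
For each nonzero $y\in\Omega$, apply Lemma~\ref{minmod} to $p(y+\zeta)$, with $\rho=\tau|y|/(4D^2)$ and $\mathcal X=\{|w-y|\}$. We obtain a circle with centre $y$ and radius $r_y$, where $|y|\lesssim r_y\le\tau|y|$. This circle is at distance $\gtrsim|y|$ from the support, and $|p|\ge|p(y)|/4$ on it. The mean of $R$ over it is $\sum_{|w-y|>r_y}v_w/(y-w)$. By (\ref{pR}),
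\[
\Big|p(y)\sum_{|w-y|>r_y}\frac{v_w}{y-w}\Big|\lesssim\frac I{|y|}.
\]
Hence the terms of (\ref{residue}) with $|w-y|>r_y$, summed over $y\in\Omega$, satisfy the bound (\ref{Omega}).

In the remaining off-diagonal terms, $0<|w-y|<r_y$. Then $w\in\Omega\setminus\{0\}$, and $|y|^k$ and $|w|^k$ differ by a factor of at most $2$. If also $|w-y|<r_w$, the terms for $(y,w)$ and $(w,y)$ add up to $2v_yv_w(y^k-w^k)/(y-w)$. Otherwise, $|y-w|\ge r_w\gtrsim|y|$. In both cases the contribution is $\lesssim|v_yv_w||yw|^{(k-1)/2}$ in modulus. The diagonal terms $ky^{k-1}v_y^2$ obey the same bound. The total of all these terms is
\[
\lesssim\Big(\sum_{y\in\Omega}|v_y||y|^{(k-1)/2}\Big)^2\le I\int_\Omega|y|^{k-1}d\bar\sigma .
\]
This proves (\ref{Omega}). Taking the whole support for $\Omega$ gives the first inequality in (\ref{keyineq}).

\textbf{Step 2}: For the second inequality, we may assume that $I^+>0$, and that $k\ge2m+1$, since otherwise $Z_k=0$. Then $Q(\zeta)=\zeta^{k-1}p(1/\zeta)^2$ is a polynomial. Let
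\[
Y=\frac{I^+}{2I},\qquad g_0=\max_{|\zeta|\le1/Y}|Q(\zeta)|,\qquad \Sigma=\int|y|^kd\bar\sigma .
\]
For $|y|>Y$ we have $|p(y)|^2\le g_0|y|^{k-1}$. Thus
\begin{equation}\label{g0}
I^+/2\le\int_{|y|>Y}|p|^2|y|\,d\bar\sigma\le g_0\Sigma .
\end{equation}
Apply Lemma~\ref{minmod} to $Q$, with $\rho=1/Y$ and $\mathcal X=\{1/|y|:y\ne0\}$, and call the resulting radius $1/t$. Then $Y/(4D^2)\le t\le2Y$, and
\[
|p(\zeta)|^2\ge g_0t^{k-1}/4\quad\text{for }|\zeta|=t,\qquad
\big||y|-t\big|\ge\frac{t|y|}{8DY}\ge2\tau|y| .
\]
In particular, the circle $|\zeta|=t$ is at distance $\gtrsim t$ from the support. By (\ref{pR}) and (\ref{g0}), the residues inside it have a sum of modulus
\[
\Big|\frac1{2\pi i}\oint_{|\zeta|=t}\zeta^kR(\zeta)^2d\zeta\Big|\lesssim\frac{I^2}{g_0}\le\frac{2I^2\Sigma}{I^+}.
\]
The set $\Omega=\{y:|y|>t\}$ satisfies the hypothesis of Step 1. So the other residues have a sum of modulus $\lesssim I\Sigma/t\lesssim I^2\Sigma/I^+$.
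\end{proof}

\section*{Appendix B. Proof of Lemma~\ref{sos}}

We average over the factorizations of $\Phi(t^2)$ that send nearby zeros to opposite factors. The packing argument for the matched zeros is of the kind used for minimal trees in \cite{GiPo}.

\textbf{Step 1}: We may assume that $\Phi\not\equiv0$. The polynomial $\Psi(t)=\Phi(t^2)$ is nonnegative on $\mathbb R$, so
\[
\Psi(t)=a\prod_{j=1}^d(t-\zeta_j)(t-\bar\zeta_j),\qquad a>0,\quad d\le2n+1=N+2 .
\]
If $d$ is odd, set $\zeta_d$ aside. Match the other $\zeta_j$ into pairs $\{P,Q\}$ so that $\sum|P-Q|^2$ is minimal. Comparing two pairs $\{P,Q\}$ and $\{P',Q'\}$ with their two rearrangements gives
\begin{equation}\label{match}
\langle Q-P',\,Q'-P\rangle\le0,\qquad
|P+Q-P'-Q'|^2\ge|P-Q|^2+|P'-Q'|^2 ,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product of $\mathbb R^2$. The first inequality comes from the rearrangement $\{P,P'\},\{Q,Q'\}$, and the second from the average of the two. By the second, the open discs with centres $(P+Q)/2$ and radii $|P-Q|/4$ are disjoint.

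For each pair, choose one of the factors $(t-P)(t-\bar Q)$ and $(t-\bar P)(t-Q)$. If $d$ is odd, also choose one of $t-\zeta_d$ and $t-\bar\zeta_d$. Let $U$ be $\sqrt a$ times the product of the chosen factors, and write $U=U_1+iU_2$ with real polynomials $U_1,U_2$. Then
\[
\Psi=UU^*=U_1^2+U_2^2,\qquad |U_1|^2+|U_2|^2=\tfrac12(|U|^2+|U^*|^2),
\]
and $U^*$ corresponds to the opposite choices. Averaging over all choices gives $\Psi=\sum_jV_j^2$, with real $V_j$ of degree at most $d$. Away from the zeros of $\Psi$,
\begin{equation}\label{cosh}
\sum_j|V_j(t)|^2=|\Psi(t)|\prod_{\{P,Q\}}\cosh\big(g(P)-g(Q)\big),\qquad
g(\zeta)=\log\frac{|\zeta-t|}{|\zeta-\bar t|},
\end{equation}
with an additional factor $\cosh g(\zeta_d)$ if $d$ is odd.

\textbf{Step 2}: Let $L=4(N+3)^2$. We claim that the product of hyperbolic cosines is $\lesssim1$ if $\big||t|-|\zeta_j|\big|\ge|t|/L$ for all $j$. By dilation, we may assume that $|t|=1$. The additional factor is at most $1+2L$.

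For $w\in\{t,\bar t\}$, put $\ell_w(\zeta)=\log\min(|\zeta-w|,L)$. Then $|g-(\ell_t-\ell_{\bar t})|\le2/L$. The function $\log\cosh$ is even, convex and $1$-Lipschitz, and $\log\cosh2v\le2\min(|v|,v^2)$. With $v_w=\ell_w(Q)-\ell_w(P)$, it follows that
\[
\log\cosh\big(g(P)-g(Q)\big)\le\frac4L+\sum_{w\in\{t,\bar t\}}\min(|v_w|,v_w^2).
\]
It is therefore enough to prove, for fixed $w$, that the sum of $\min(|v_w|,v_w^2)$ over the pairs is $O(\log L)$. Label each pair so that $|P-w|\le|Q-w|$. Only pairs with $1/L\le|P-w|<L$ contribute. Let $R$ run over the $O(\log L)$ powers of two in $[1/L,2L]$.

Consider first the pairs with $|Q-w|\le8|P-w|$. Those with $R/2<|P-w|\le R$ have $|v_w|\le2|P-Q|/R$, and their disjoint discs lie within distance $11R$ of $w$. Comparing areas, their sum of $v_w^2$ is $O(1)$ for each $R$.

Now consider the pairs with $|Q-w|>8|P-w|$. We say that such a pair \emph{crosses} $R$ if $|P-w|\le R$ and $|Q-w|\ge4R$. Each contributing pair crosses some number $j\ge1$ of values of $R$, and $|v_w|\le(j+3)\log2\le3j$. Suppose that two pairs cross the same $R$. The angle between $Q-P'$ and $Q-w$ is at most $\arcsin(1/4)<15^\circ$, and so is the angle between $Q'-P$ and $Q'-w$. By (\ref{match}), the angle between $Q-w$ and $Q'-w$ exceeds $60^\circ$. So at most five pairs cross each $R$, and the sum of $|v_w|$ is $O(\log L)$. This proves the claim.

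\textbf{Step 3}: Given $\rho>0$, there is a radius $t_0\in[\sqrt\rho,(1+\frac1{N+2})\sqrt\rho]$ at distance at least $t_0/L$ from all the $|\zeta_j|$. The mean of $\sum_j|V_j|^2$ over $|t|=\sqrt\rho$ is at most its mean over $|t|=t_0$. By (\ref{cosh}) and Step 2, the latter is
\[
\lesssim\max_{|t|=t_0}|\Psi|\le e^2\max_{|t|=\sqrt\rho}|\Psi|\lesssim\int_0^{2\pi}|\Phi(\rho e^{i\vartheta})|\,d\vartheta .
\]
Finally, write $V_j(t)=S_j(t^2)+tT_j(t^2)$, where $\deg S_j,\deg T_j\le n$. The even part of the identity $\Psi=\sum V_j^2$ is $\Phi=\sum(S_j^2+yT_j^2)$. The mean of $|V_j|^2$ over $|t|=\sqrt\rho$ equals the mean of $|S_j|^2+\rho|T_j|^2$ over $|y|=\rho$. This completes the proof. \qed

\end{document}
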